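# The Exact Price of Current-Effect Inference in Nonstationary Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

When mean rewards drift, an experimenter who wants accurate confidence intervals for the *current* treatment effects must keep sampling inferior arms. Sahu and Wells (2026) determined the resulting minimax regret up to logarithmic factors, for Hölder exponents $\beta\le1$. We determine it with its exact leading constant, for every $\beta>0$, whenever the drift is large relative to the target width and inference is the dominant cost.

Consider $K$ Bernoulli arms, Hölder constant $L$, width $w$ and error probability $\delta$, and put $q=2+1/\beta$. As long as the minimax regret is sublinear, it is asymptotic to
$$
\frac{4(1-\delta)}{27\,\kappa_\beta}\,\bigl(1+(K-2)^{1/q}\bigr)^{q}\,L^{1/\beta}\Bigl(\frac2w\Bigr)^{q}\log\frac{K(L/w)^{1/\beta}}{\delta},
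$$
where $\kappa_\beta$ is the value of a one-sided optimal recovery problem. When the regret is linear, its constant is given by a finite-dimensional allocation problem. We also find the sharp threshold beyond which no valid procedure exists. The results allow $K$ to grow and $\delta$ to shrink with the horizon.

## 1 Introduction

An adaptive experiment is often expected both to earn high rewards and to report how each intervention compares with a reference at present. Under drift, old observations lose their value, so the second task never stops consuming samples. Sahu and Wells (2026) posed this conflict as a constrained minimax problem and found the order of its value. An order of magnitude leaves two design questions unanswered.

**Budgeting.** An experimenter needs to know how much regret a given width costs, and whether that width is attainable. The constants matter. With two arms and Lipschitz drift, the rate-optimal policy TRACE of Sahu and Wells can pay more than 288 times the minimax regret.

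**Sharing a reference arm.** Every effect involves the reference arm, so it should be sampled more often than the others. The right ratio changes only the constant, and a rate cannot identify it.

### 1.1 Inference from adaptive experiments

In stationary bandits, Simchi-Levi and Wang (2023) describe the tradeoff between regret and estimation error. Ma, Cai and Wei (2026) give a general theory of regret against confidence-interval length, which is tight up to constants and confidence-level factors. These works concern a fixed target assessed at the end of the experiment.

Several classical ideas enter our solution. Dunnett (1955) introduced square-root allocation for a shared control. Exact constants in bandit problems are commonly expressed by allocation programs (Graves and Lai, 1997) and attained by tracking a plug-in solution (Garivier and Kaufmann, 2016). Our estimator uses augmented inverse-probability weighting (Robins, Rotnitzky and Zhao, 1994).

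### 1.2 Nonstationarity and sharp constants

Jia, Xie, Kallus and Frazier (2023) and Suk (2025) study dynamic regret under smooth drift, with no inferential requirement. The closest work to ours is Sahu and Wells (2026). We adopt their model, their separation of inferential rounds from reward-learning rounds, and their use of many independent bumps in lower bounds.

For regression with a fixed design, Korostelev (1993) found the exact sup-norm minimax constant. Donoho (1994) extended it to all $\beta$ through optimal recovery, and our kernel is a one-sided version of his. In the present problem the learner chooses the design sequentially, pays an unknown price for each sample, and may use only past data. A lower bound must therefore also cover policies that sample in bursts or stop early. We ask:

> *What is the exact regret cost of valid current-effect inference, and exactly when does such inference become impossible?*

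### 1.3 Our contributions

1. **Exact regret–precision tradeoff.** Theorem 1 gives the cost of inference up to a factor $1+o(1)$, for every $\beta>0$ and any number of arms. The constant is new even for two arms and Lipschitz drift.
2. **Sharp feasibility threshold.** An explicit load $\gamma$ separates the attainable widths ($\gamma<1$) from the unattainable ones ($\gamma>1$).
3. **An asymptotically minimax policy.** The policy SPLIT divides the error budget between the reference arm and the other arms according to their estimated gaps and variances.

As a complement, Theorem 6 gives the order of the minimax regret at finite horizons. It contains Theorem 1 of Sahu and Wells.

### 1.4 Organization

Section 2 describes the model, Section 3 presents the results and the policy, and Section 4 concludes. The appendices contain the proofs.

### 1.5 Notation

We write $[n]=\{1,\dots,n\}$, $x_+=\max(x,0)$ and $v(p)=p(1-p)$. For $p\in[0,1]^K$, the gap of arm $a$ is $\Delta_a(p)=\max_bp_b-p_a$. The symbols $\lesssim$ and $\asymp$ hide constants depending only on $\beta$, and $x\sim y$ means $x/y\to1$. With $d=\lceil\beta\rceil-1$, the Hölder seminorm is
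$$[f]_\beta=\sup_{u\ne u'}\frac{|f^{(d)}(u)-f^{(d)}(u')|}{|u-u'|^{\beta-d}}.$$

## 2 Current-effect bandit model

The arms are $\mathcal A=\{0,\dots,K-1\}$, where $2\le K\le T$. Arm $0$ is the reference, and $\mathcal A_+=\mathcal A\setminus\{0\}$. For $\beta>0$ and $L\in[0,1]$, let
$$\mathcal H=\{f:[0,1]\to\mathbb R:\ [f]_\beta\le L,\ [f]_{\beta\wedge1}\le L\}.$$
The class $\mathcal M_{\beta,L}$ consists of all $\mu=(\mu_a)_{a\in\mathcal A}$ with $\mu_a\in\mathcal H$ and $0\le\mu_a\le1$. For $\beta\le1$ this is the class of Sahu and Wells. For integer $\beta$ the smoothness condition is that of Jia et al. (2023).

Put $\mu_{t,a}=\mu_a(t/T)$ and $\tau_t(a)=\mu_{t,a}-\mu_{t,0}$. In round $t$, a possibly randomized procedure $\pi$ uses the past to report a closed interval $\mathscr C_t(a)$ for each $a\in\mathcal A_+$. It then plays $A_t$ and observes $Y_t\sim\mathrm{Bern}(\mu_{t,A_t})$. Its dynamic regret is
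$$\mathscr R_T(\pi,\mu)=\mathbb E\sum_{t=1}^T\bigl(\max_a\mu_{t,a}-\mu_{t,A_t}\bigr).$$

**Definition (Validity and precision; Sahu and Wells, 2026).** Let $t_0=\lceil T/2\rceil$. Let $\mathcal V$ be the event that $\tau_t(a)\in\mathscr C_t(a)$ for all $t$ and $a$, and that $|\mathscr C_t(a)|\le w$ for all $t\ge t_0$ and all $a$. A procedure is *$(w,\delta)$-valid* if $\mathbb P(\mathcal V)\ge1-\delta$ in every environment of $\mathcal M_{\beta,L}$.

We study
$$\mathscr R_T^\star=\inf_{\pi\ (w,\delta)\text{-valid}}\ \sup_{\mu\in\mathcal M_{\beta,L}}\mathscr R_T(\pi,\mu),$$
with $\inf\varnothing=\infty$. All parameters are known to the learner, and $\delta\le1/4$ throughout.

## 3 Theoretical results

We state the exact tradeoff first, then the policy that attains it, and finally the finite-horizon bounds.

### 3.1 The exact regret–precision tradeoff

Set $J=1+(L/w)^{1/\beta}$ and $\Lambda=\log(KJ/\delta)$. The learning and inference rates are
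$$\mathcal L=\sqrt{KT}+K^{\frac{\beta}{2\beta+1}}L^{\frac1{2\beta+1}}T^{\frac{\beta+1}{2\beta+1}},\qquad \mathcal I=\frac{KJ\Lambda}{w^2}.$$
For $\beta\le1$ and $\mathcal I\le c_\beta T$, Sahu and Wells show that $\mathscr R_T^\star$ has order $\mathcal L+\mathcal I$ up to logarithmic factors.

The exact answer involves the constant
$$\kappa=\kappa_\beta=\inf\Bigl\{\int_0^\infty f^2:\ f(0)=1,\ [f]_\beta\le1\text{ on }[0,\infty)\Bigr\}.$$
For $\beta\le1$, every competitor satisfies $|f(x)|\ge(1-x^\beta)_+$, and this function is itself a competitor. Hence $\kappa_\beta=2\beta^2/((\beta+1)(2\beta+1))$ in that range. For $L>0$, define
$$q=2+\frac1\beta,\qquad h=\Bigl(\frac w{2L}\Bigr)^{1/\beta},\qquad M=\frac{8\Lambda}{\kappa w^2h},\qquad D(n)=\bigl(1+n^{1/q}\bigr)^q,$$
and define the *load*
$$\gamma=\frac{M\,D(K-1)}{4T}.$$

An *allocation* $z\in(0,\infty)^K$ samples arm $a$ in a fraction $Mz_a/T$ of the rounds. A *share* $y\in[0,1]$ is the part of the bias and variance budgets given to the reference arm. We write $y_0=y$ and $y_a=1-y$ for $a\in\mathcal A_+$.

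Call $z$ *admissible* for $p\in(0,1)^K$ if some $y\in(0,1)$ satisfies
$$z_a\ge v(p_a)\,y_a^{1-q}\qquad\text{for all }a\in\mathcal A.\tag{1}$$
For a capacity $c>0$, let
$$V_c(p)=\inf\Bigl\{\sum_az_a\Delta_a(p):\ z\text{ admissible for }p,\ \sum_az_a\le c\Bigr\},\qquad V_c=\sup_{p\in(0,1)^K}V_c(p).$$

**Theorem 1 (Exact regret–precision tradeoff).** *Fix $\beta>0$ and let $T\to\infty$. The parameters $K,L,w,\delta$ may depend on $T$, subject to $L/w\to\infty$.*

*(i) If $\liminf\gamma>1$, then no valid procedure exists for large $T$.*

*(ii) If $\limsup\gamma<1$, then*
$$(1-o(1))\frac{1-\delta}2MV_{T/M}\ \le\ \mathscr R_T^\star\ \le\ (1+o(1))\frac{1-\delta}2MV_{T/M}+C_\beta\mathcal L,$$
*and $MV_{T/M}\asymp\mathcal I$.*

*(iii) If in addition $\gamma\to0$ or $K\to\infty$, then $V_{T/M}\sim\frac4{27}D(K-2)$.*

*In particular, if $\mathcal L\ll\mathcal I\ll T$, then*
$$\mathscr R_T^\star\sim\frac{4(1-\delta)}{27\,\kappa_\beta}\,\bigl(1+(K-2)^{1/q}\bigr)^q\,L^{1/\beta}\Bigl(\frac2w\Bigr)^q\Lambda.\tag{2}$$

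*Proof.* See Appendix A. ∎

The factors in (2) describe the hardest environment. One arm has mean near $1$, and the others have mean $1/3$. This value maximizes variance times gap, $p(1-p)^2$, whose maximum is $4/27$.

For $K\ge3$, the best arm in that environment is not the reference. The reference is then sampled $(K-2)^{(\beta+1)/(2\beta+1)}$ times as often as each other inferior arm. This ratio tends to the square-root rule as $\beta\to\infty$.

The factor $1-\delta$ appears because the definition of validity allows a procedure to abandon inference with probability almost $\delta$.

**Corollary 2 (Lipschitz drift).** *Let $\beta=L=1$, with $K$ and $\delta$ fixed. The smallest attainable width is asymptotic to*
$$\bigl(1+(K-1)^{1/3}\bigr)\Bigl(\frac{4\log T}T\Bigr)^{1/3}.$$
*If $T^{-1/3}(\log T)^{1/3}\ll w\ll T^{-2/9}(\log T)^{1/3}$, then*
$$\mathscr R_T^\star\sim\frac{32}9(1-\delta)\bigl(1+(K-2)^{1/3}\bigr)^3\,\frac{\log(1/w)}{w^3}.$$

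*Proof.* Here $\kappa=1/3$, $M=48\Lambda/w^3$ and $\Lambda\sim\log(1/w)$. Solve $\gamma=1$ for the first claim, and use (2) for the second. ∎

For comparison, take $K=2$ and constant means $(1,0)$. TRACE uses about $32/w$ blocks and pulls the inferior arm about $32\Lambda/w^2$ times in each. This costs $1024\Lambda/w^3$, against the minimax value $\frac{32}9(1-\delta)\Lambda/w^3$.

**Corollary 3 (Many arms).** *In the setting of Theorem 1, let $K\to\infty$ and $\gamma\to\gamma_\infty>0$. If $\gamma_\infty<1$, then $\mathscr R_T^\star\sim\frac8{27}(1-\delta)\gamma_\infty T$. If $\gamma_\infty>1$, then $\mathscr R_T^\star=\infty$ for large $T$.*

*Proof.* We have $D(K-2)\sim D(K-1)$. A bounded load forces $K=o(T)$, and hence $\mathcal L=o(T)$. Now apply Theorem 1. ∎

### 3.2 SPLIT: dividing the error budget

Fix a small $\eta>0$. Lemma A.2 provides a number $\kappa'\ge\kappa/(1+\eta)$ and a continuous kernel $k$ on an interval $[0,R]$ such that
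$$\Bigl|\int_0^Rkf-f(0)\Bigr|\le B\,[f]_\beta\quad\text{for all }f,\qquad B=1-\|k\|_2\sqrt{\kappa'}<1.\tag{3}$$
Extend $k$ by zero, and put
$$M'=(1+\eta)^4M,\qquad c'=(1-4\eta)(1-\eta)^{q-1}\,T/M',\qquad\zeta=\eta^q/2.$$
Fix an even $n$ with $(3/n)^{\beta\wedge1}\le\zeta/3$. The *epochs* are $E_e=\{t:(e-1)/n<t/T\le e/n\}$ for $e\in[n]$.

**Algorithm 1 (SPLIT).**

1. **Initial coin.** With probability $(1-\eta)\delta$, run the learner of Proposition 5 throughout and always report $[-1,1]$. Otherwise follow steps 2–5.

2. **Sampling.** During epoch $e$, let $(z(s),y(s))$ move linearly in $s$ from $(z^{e-1},y^{e-1})$ to $(z^e,y^e)$. For $e\le n/2-2$, set $z^e_a=\eta^q$ and $y^e=1/2$. In round $s$, draw $F_s\in\mathcal A\cup\{\varnothing\}$, giving arm $a$ probability $\rho_{s,a}=M'z_a(s)/T$. Play $F_s$ if it is an arm. Otherwise hand the round to the learner.

3. **Allocation.** At the start of each epoch $e\ge n/2-1$:
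   - Average $\mathbf 1\{F_s=a\}Y_s/\rho_{s,a}$ over $E_{e-1}$, and project the result onto $[\zeta/3,1-\zeta/3]$ to obtain $p^e_a$.
   - Choose an allocation admissible for $p^e$, with total at most $c'$ and cost at most $V_{c'}+\eta$.
   - Project its share onto $[\eta,1-\eta]$ to obtain $y^e$, and set $z^e_a=(v(p_a^e)+\eta^q)(y^e_a)^{1-q}$.

4. **Estimation.** Let $\ell=\lceil hT/\Lambda\rceil$. For a multiple $t$ of $\ell$, put $b_a=h\,y_a(t-\lceil RhT\rceil)^{1/\beta}$ and
$$\hat\mu_{t,a}=\sum_{i\ge1}k_{i,a}X_{t-i,a},\qquad k_{i,a}=\int_{(i-1)/(Tb_a)}^{i/(Tb_a)}k,$$
where $X_{s,a}=p^e_a+\mathbf 1\{F_s=a\}(Y_s-p^e_a)/\rho_{s,a}$ for $s\in E_e$.

5. **Reporting.** Before $t_0$, report $[-1,1]$. For $t\ge t_0$, let $t'$ be the last multiple of $\ell$ not exceeding $t$, and let $P=\lceil hT/\ell\rceil$. Interpolate $\hat\mu_{\cdot,a}-\hat\mu_{\cdot,0}$ at $t',t'-P\ell,\dots,t'-dP\ell$ by a polynomial of degree at most $d$. Project its value at $t$ onto $[-1,1]$, and report all points of $[-1,1]$ within $w/2$ of the result.

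**Theorem 4 (Upper bound for SPLIT).** *In the setting of Theorem 1, suppose $\gamma\le\bar\gamma<1$. For every small enough $\eta$ and all large $T$, SPLIT is $(w,\delta)$-valid and*
$$\sup_\mu\mathscr R_T(\mathrm{SPLIT},\mu)\le\bigl(1+C_{\beta,\bar\gamma}\sqrt\eta\bigr)\frac{1-\delta}2MV_{T/M}+C_\beta\mathcal L.$$

*Proof.* See Appendix B. ∎

If step 1 is omitted, the width bound holds on every sample path, and only the factor $1-\delta$ is lost.

### 3.3 Reward learning and finite horizons

SPLIT needs a learner that tolerates interruptions and whose regret is negligible whenever $\mathcal L\ll\mathcal I$. The following auxiliary result supplies one.

**Proposition 5 (Interruptible learner).** *Suppose each round is either handed to a learner or withheld, by any rule that does not see that round's reward. There is a learner whose expected regret on the rounds it receives is at most $C_\beta\mathcal L$, uniformly over $\mathcal M_{\beta,L}$.*

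*Proof.* See Appendix C. ∎

The same tools give the order of $\mathscr R_T^\star$ outside the asymptotic regime of Theorem 1.

**Theorem 6 (Finite-horizon tradeoff).** *Let $\beta>0$, $L\in[0,1]$ and $w\le1/16$. A valid procedure exists if $\mathcal I\le c_\beta T$, and exists only if $\mathcal I\le C_\beta T$. Whenever one exists, $\mathscr R_T^\star\asymp\mathcal L+\mathcal I$.*

*Proof.* See Appendix D. ∎

## 4 Conclusion

When the drift is large relative to the target width, the cost of current-effect inference is determined by a one-sided optimal recovery constant and an allocation problem. The same two objects locate the feasibility threshold.

We have not found the leading constant when $\mathcal L$ is at least of the order of $\mathcal I$, or when $L/w$ stays bounded. In those regimes Theorem 6 gives only the order.

## Appendix A. Proof of Theorem 1

The upper bound in (ii) follows from Theorem 4 by letting $\eta\downarrow0$. We prove the remaining claims after three lemmas.

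In Appendices A and B, $o(1)$ refers to $T\to\infty$ with $\eta$ fixed. Constants in $O(\cdot)$ depend only on $\beta$ and, where it is assumed, on the bound $\bar\gamma<1$. Note that $L/w\to\infty$ implies $w\to0$, $h\to0$, $J\asymp1/h$ and $\Lambda\to\infty$.

**Lemma A.1 (The allocation problem).**

*(a) There is an allocation $z^\circ$ of total $D(K-1)/4$ that is admissible for every $p$. No allocation of smaller total is admissible for $p\equiv1/2$.*

*(b) If $D(K-1)/4\le\bar\gamma c$ and $0<\theta\le(1-\bar\gamma)/2$, then*
$$V_{(1-\theta^2)c}(p)\le V_{(1+\theta^2)c}(p)+\theta D(K-1)/4.$$

*(c) If $c\ge D(K-1)/4$, then $\frac4{27}D(K-2)\le V_c\le\frac4{27}D(K-1)$. For fixed $K$, $V_c\to\frac4{27}D(K-2)$ as $c\to\infty$.*

*Proof.* Differentiation shows that
$$D(n)=\inf_{0<y<1}\{y^{1-q}+n(1-y)^{1-q}\}\ge n+1.$$
Let $y^\circ$ attain the infimum for $n=K-1$, and put $z_a^\circ=(y_a^\circ)^{1-q}/4$. This proves (a).

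The admissible set is convex, because $y\mapsto y^{1-q}$ is convex. If an admissible $z$ has total at most $(1+\theta^2)c$, then $(1-\theta)z+\theta z^\circ$ has total at most
$$(1-\theta(1-\bar\gamma)+\theta^2)c\le(1-\theta^2)c.$$
Its cost exceeds that of $z$ by at most $\theta D(K-1)/4$. This proves (b).

For (c), let $p^\eta$ have $p_1^\eta=1-\eta$ and all other coordinates $1/3$. By (1), for every $c$,
$$V_c(p^\eta)\ge\tfrac29\bigl(\tfrac23-\eta\bigr)D(K-2).\tag{4}$$
This gives the lower bound. Next, $v(p_a)\Delta_a(p)\le p_a(1-p_a)^2\le4/27$. Taking equality in (1) with $y=y^\circ$ therefore gives the upper bound.

Finally, fix $K$. If arm $0$ is best, equality in (1) costs at most $\frac4{27}(K-1)(1-y)^{1-q}$. Otherwise it costs at most $\frac4{27}\{y^{1-q}+(K-2)(1-y)^{1-q}\}$. Both infima over $y$ are at most $\frac4{27}D(K-2)$. Each fixed $y$ respects the capacity for all $p$ once $c$ is large. ∎

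Since $D(n)\asymp n+1$ and $D(n)/n\to1$, part (c) proves Theorem 1(iii) and the relation $MV_{T/M}\asymp\mathcal I$.

**Lemma A.2 (One-sided optimal recovery).** *We have $0<\kappa<\infty$. For each $\eta>0$ there exist:*

*(a) $R$, $k$ and $\kappa'\ge\kappa/(1+\eta)$ satisfying (3);*

*(b) a compactly supported $g:\mathbb R\to\mathbb R$ with $g(0)>1$, $[g]_\beta\le1$ and $\int_0^\infty g^2\le(1+\eta)\kappa$.*

*Proof.* A wide smooth bump shows that $\kappa<\infty$. Let $\mathcal G_R=\{f:[0,R]\to\mathbb R:\ [f]_\beta\le1\}$.

On $\mathcal G_R$, a bound on $\|f\|_2$ bounds the Taylor polynomial at $0$. By the Arzelà–Ascoli theorem, the sets $\mathcal G_R\cap\{\|f\|_2\le C\}$ are therefore compact in $C^d$. Hence some $g_R$ minimizes $\|f\|_2^2$ over $\mathcal G_R$ subject to $f(0)=1$. The minimum $\kappa_R$ lies in $(0,\kappa]$.

*Cutting off on the right.* For integer $R$, some interval $[r,r+1]$ has $\int_r^{r+1}g_R^2\le\kappa/R$. By the same compactness on a unit interval, $g_R,\dots,g_R^{(d)}$ tend to zero uniformly on it as $R\to\infty$.

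Multiply $g_R$ by a translate $\omega$ of a fixed smooth cutoff that falls from $1$ to $0$ across this interval. The $d$th derivative of the product is $\omega G$, where $G(x)=g_R^{(d)}(x\wedge(r+1))$, plus a term supported on $[r,r+1]$ whose Lipschitz constant tends to zero. For $x<x'$,
$$|\omega(x)G(x)-\omega(x')G(x')|\le|G(x)-G(x')|+|G(x')|\,|\omega(x)-\omega(x')|.$$
The last term vanishes unless $x'>r$, and then $G(x')$ is uniformly small. Thus $\limsup_{R\to\infty}[\omega g_R]_\beta\le1$.

*Extending to the left.* Continue $\omega g_R$ to $x<0$ by its Taylor polynomial $Q$ at $0$. This preserves the seminorm. Then subtract $Q(x)\tilde\omega(x/R')$, where $\tilde\omega$ is smooth, equals $1$ on $(-\infty,-2]$, and vanishes on $[-1,\infty)$. For fixed $Q$, the subtracted function has seminorm of order at most $(R')^{d-\beta}$, which tends to zero as $R'\to\infty$.

Now take $R$ and then $R'$ large, and stretch amplitude and time slightly. We obtain a compactly supported $g$ with $g(0)>1$, $[g]_\beta\le1$ and $\int_0^\infty g^2\le(1+\eta)\kappa_R$. This proves (b). The competitor $g/g(0)$ also shows that $\kappa\le(1+\eta)\kappa_R$.

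*The kernel.* If $f\in\mathcal G_R$ and $f(0)>1$, then minimality of $g_R$ gives $\langle g_R,f/f(0)\rangle\ge\kappa_R$. So the convex set $\{(\langle g_R,f\rangle,f(0)):f\in\mathcal G_R\}$ misses the open quadrant $(-\infty,\kappa_R)\times(1,\infty)$.

A separating line gives $\alpha_1,\alpha_2\ge0$, not both zero, such that
$$\alpha_2f(0)-\alpha_1\langle g_R,f\rangle\le\alpha_2-\alpha_1\kappa_R\qquad\text{on }\mathcal G_R.$$
Taking $f=0$ shows that $\alpha_2>0$. Put $k=(\alpha_1/\alpha_2)g_R$ and $\kappa'=\kappa_R$. Symmetry and homogeneity give the inequality in (3). Constant functions force $\int k=1$, so $B<1$. ∎

The next lemma shows that a valid procedure must collect information against almost every local alternative, on the realized sample path. It combines the change of measure of Lai and Robbins (1985) with a decomposition by the first error.

Fix $p\in[0,1]^K$ and $\chi\le1/4$. A *probe* is a function $\phi$ on $[T]\times\mathcal A$ together with a *test point* $(t_\phi,a_\phi)$, where $t_\phi\ge t_0$ and $a_\phi\in\mathcal A_+$. We require
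$$\phi(t_\phi,a_\phi)-\phi(t_\phi,0)>w/2,\qquad|\phi(s,a)|\le\chi\,v(p_a).$$
The information collected against $\phi$ is
$$I_\phi=\sum_{s<t_\phi}\frac{\phi(s,A_s)^2}{2v(p_{A_s})},\qquad\text{with }0/0=0.$$

Consider $n$ *cells*, each consisting of $Q$ probes. Probes in different cells have disjoint supports. Moreover, each probe vanishes at $(t,a)$ and $(t,0)$ whenever $(t,a)$ is a test point of another cell.

Independently for each cell $i$, let $\Theta_i=0$ with probability $1-\eta$. Otherwise let $\Theta_i$ be uniform on the $2Q$ signed probes $\pm\phi$ of that cell. Assume that $p+\sum_i\Theta_i$ is always the mean array of an environment in $\mathcal M_{\beta,L}$.

**Lemma A.3 (Pathwise information).** *For every valid procedure, all $u,\lambda>0$ and all $\theta\in(0,1]$,*
$$\frac1{nQ}\sum_{i=1}^n\ \sum_{\phi\text{ in cell }i}\mathbb P(\mathcal V,\ \Theta_i=0,\ I_\phi\le u)\le\frac{2\delta e^\lambda}{\eta n}+2\exp\Bigl\{-\theta\Bigl(\lambda-\frac{(1+\theta)u}{(1-\chi)^3}\Bigr)\Bigr\}.$$

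*Proof.* Order the test points lexicographically. Different cells have different test points, and the effect at a test point of cell $i$ depends only on $\Theta_i$. Say that cell $i$ *errs* if $\Theta_i\ne0$ and the interval at the test point of $\Theta_i$ misses the true effect.

For a signed probe $\sigma=\pm\phi$ of cell $i$, let $G_\sigma$ be the event that both of the following hold:

- $\mathscr C_{t_\phi}(a_\phi)$ misses the value that the effect takes when $\Theta_i=\sigma$;
- no other cell errs at an earlier test point.

This event is determined by $(\Theta_j)_{j\ne i}$ and the history before round $t_\phi$. The events $G_\sigma\cap\{\Theta_i=\sigma\}$ identify the first error, so they are disjoint subsets of $\mathcal V^c$. Hence
$$\sum_i\sum_\sigma\mathbb P(G_\sigma\mid\Theta_i=\sigma)\le2Q\delta/\eta.\tag{5}$$
The effects under $\phi$ and $-\phi$ are more than $w$ apart. Therefore $\mathcal V\subseteq G_\phi\cup G_{-\phi}$.

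Condition on $(\Theta_j)_{j\ne i}$. On the history before $t_\phi$, the likelihood ratio of $\Theta_i=0$ to $\Theta_i=\sigma$ is
$$W=\prod_{s<t_\phi}(1+Z_s)^{-1},\qquad Z_s=\frac{\sigma(s,A_s)(Y_s-p_{A_s})}{v(p_{A_s})}.$$
Under $\Theta_i=0$, and given the past and $A_s$, the variable $Z_s$ has mean zero and second moment $\phi(s,A_s)^2/v(p_{A_s})$. Also $|Z_s|\le\chi$, so Taylor's theorem gives
$$(1+Z_s)^{-\theta}\le1-\theta Z_s+\frac{\theta(1+\theta)}{2(1-\chi)^3}Z_s^2.$$
It follows that $W^\theta\exp\{-\theta(1+\theta)(1-\chi)^{-3}I_\phi\}$ has mean at most one. Splitting according to whether $W\le e^\lambda$,
$$\mathbb P(G_\sigma,\ I_\phi\le u\mid\Theta_i=0)\le e^\lambda\,\mathbb P(G_\sigma\mid\Theta_i=\sigma)+e^{-\theta(\lambda-(1+\theta)(1-\chi)^{-3}u)}.$$
Sum over the $2nQ$ signed probes and apply (5). ∎

We now prove (i) and the lower bound in (ii). By passing to subsequences, we may assume that a valid procedure exists for each $T$, that $\gamma$ converges in $[0,\infty]$, and that $K$ is constant or tends to infinity. Theorem 6, whose proof does not use Theorem 1, gives $\mathcal I\lesssim T$. Hence $hT\to\infty$.

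**The probes.** Take $g$ from Lemma A.2(b), supported in $[-R_0,R_0]$. For a round $t$, an arm $a\in\mathcal A_+$ and a share $y\in[0,1]$, define
$$\phi_{t,a,y}(s,b)=\pm\frac{y_bw}2\,g\Bigl(\frac{t-s}{y_b^{1/\beta}hT}\Bigr)\qquad\text{for }b\in\{0,a\}.$$
The sign is $+$ for $b=a$ and $-$ for $b=0$. The probe is zero on all other arms, and on any arm with $y_b=0$. Its test point is $(t,a)$, where it changes the effect by $wg(0)/2>w/2$.

Choose $R_1$ with $R_1^{\beta-d}\ge2\|g^{(d)}\|_\infty$. Cut $[t_0,T]$ into intervals of $\lceil HhT\rceil$ rounds, discarding the remainder. The *core* of an interval consists of the rounds at distance at least $(R_0+R_1)hT$ from both ends. Fix $H$ so large that, for large $T$, the cores contain at least $(1-\eta)T/2$ rounds. We use only probes with $t$ in a core, and each arm carries at most one probe per interval.

These perturbations stay in the class. As a function of $s/T$, each bump has seminorm at most $L$, and its $d$th derivative is bounded by $Lh^{\beta-d}\|g^{(d)}\|_\infty$. Bumps in different intervals are at least $R_1h$ apart, so their sum also has seminorm at most $L$. For $\beta>1$, the slope is at most $Lh^{\beta-1}\|g'\|_\infty$, which is at most $L$ for large $T$.

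The perturbed arms will have fixed baseline means in $(0,1)$, so Lemma A.3 applies with $\chi=o(1)$. Take $u=(1-\eta)\Lambda$, $\lambda=(1-\eta/2)\Lambda$ and $\theta=\eta/4$. In both cases below, $n$ is at least a constant multiple of $KJ$. Since $\delta e^\Lambda=KJ$, the bound in the lemma is $o(1)$.

Let $N_b$ count the pulls of arm $b$ in $[t_0,T]$. For fixed $y$, exchange the sums over $t$ and $s$, and compare the sum over $t>s$ with $\int_0^\infty g^2$. Using $\kappa w^2h/8=\Lambda/M$, we obtain for large $T$, on every path,
$$\sum_tI_{\phi_{t,a,y}}\le(1+2\eta)\frac{\Lambda T}M\sum_{b\in\{0,a\}}\frac{N_b\,y_b^q}{v(p_b)}.\tag{6}$$
This bound does not depend on when the pulls are made.

**Constant $K$.** Fix $p\in(0,1)^K$ and a finite grid $\mathcal Y\subset[0,1]$ of mesh at most $\eta^2$ that contains $0$ and $1$. Each interval is one cell. It contains all $\phi_{t,a,y}$ with $t$ in its core, $a\in\mathcal A_+$ and $y\in\mathcal Y$.

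By the law of large numbers, at most a fraction $2\eta$ of the cells are nonzero, with probability $1-o(1)$. The number of pairs $(a,y)$ is fixed. So Lemma A.3 and Markov's inequality give an event $\mathcal V'$ of probability at least $1-\delta-o(1)$ with the following property. For every $(a,y)$, at least a fraction $1-3\eta$ of the core rounds $t$ satisfy $I_{\phi_{t,a,y}}>(1-\eta)\Lambda$.

On $\mathcal V'$, inequality (6) gives
$$\sum_{b\in\{0,a\}}\frac{2N_b}M\,\frac{y_b^q}{v(p_b)}\ge1-O(\eta)$$
for all $a\in\mathcal A_+$ and $y\in\mathcal Y$. Each $y\in[0,1]$ has a grid point $y'$ with $y_b'\le y_b/(1-\eta)$ for both values of $b$. The inequality therefore extends to all $y\in[0,1]$.

Put $z_b=(1+C_\beta\eta)\,2N_b/M$ and $\alpha_b=z_b/v(p_b)$, with $C_\beta$ so large that $\alpha_0y^q+\alpha_a(1-y)^q\ge1$ for all $a$ and $y$. In particular, every $\alpha_b$ is positive. Let $r=1/(q-1)$ and $S=\alpha_0^{-r}+\alpha_a^{-r}$. The choice $y=\alpha_0^{-r}/S$ gives $S^{1-q}\ge1$, so $S\le1$ for every $a$. Thus $z$ satisfies (1) with share $\alpha_0^{-r}$. We have shown that
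$$\text{on }\mathcal V',\quad z\text{ is admissible for }p\quad\text{and}\quad\sum_bz_b\le(1+O(\eta))\,T/M.\tag{7}$$

Take $p\equiv1/2$. Since $\mathcal V'$ is nonempty, (7) and Lemma A.1(a) give $\gamma\le1+O(\eta)$. This proves (i).

For (ii), the perturbations are uniformly $o(1)$, so the realized regret is at least $(1-o(1))\sum_bN_b\Delta_b(p)$. By (7), the regret averaged over the prior is at least
$$(1-O(\eta))\,\frac{1-\delta}2\,M\,V_{(1+O(\eta))T/M}(p).$$
If $\gamma\to0$, take $p=p^\eta$ and use (4) and part (iii). Otherwise $T/M$ tends to a finite limit $c$, and we choose $p$ with $V_c(p)\ge V_c-\eta$. By Lemma A.1(b), the last factor is then at least $V_{T/M}-O(\sqrt\eta)$. Letting $\eta\downarrow0$ proves the lower bound.

**Growing $K$.** Take $p_0=1$ and $p_a=\bar p$ for all $a\in\mathcal A_+$. Each pair of an interval and an arm $a\in\mathcal A_+$ is one cell, containing the probes $\phi_{t,a,0}$ with $t$ in the core.

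As before, with probability at least $1-\delta-o(1)$, at least a fraction $1-3\eta$ of all probes satisfy $I_\phi>(1-\eta)\Lambda$. On this event, summing (6) over $a$ gives
$$\sum_{a\in\mathcal A_+}N_a\ge(1-O(\eta))\,(K-1)\,v(\bar p)\,M/2.$$
Recall that $D(K-1)\sim K$. The choice $\bar p=1/2$ gives $\gamma\le1+O(\eta)$, which proves (i). The choice $\bar p=1/3$ gives regret at least $(1-O(\eta))(1-\delta)\frac2{27}KM$. By (iii), this proves the lower bound in (ii). ∎

## Appendix B. Proof of Theorem 4

We use Freedman's (1975) inequality. Let $S$ be a sum of martingale differences bounded in absolute value by $b$, and let $W$ be the sum of their conditional variances. Then
$$\mathbb P(|S|\ge x,\ W\le\sigma^2)\le2\exp\Bigl\{-\frac{x^2}{2\sigma^2+2bx/3}\Bigr\}.$$
Since $\gamma<1$, we have $hT\gtrsim\Lambda/w^2\to\infty$. We first analyze steps 2–5.

**The sampling rule is well defined.** For small $\eta$, the allocation $z^\circ$ has total at most $c'$, so step 3 can choose an allocation $z$. Projecting its share reduces each $y_a$ by a factor of at most $1-\eta$. Hence
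$$\eta^q\le z_a^e\le\min\bigl\{\eta^{1-q},\ (1-\eta)^{1-q}z_a+\eta\bigr\}.\tag{8}$$
Also $K\le D(K-1)=4\gamma T/M\le4T/M'$ for small $\eta$. Therefore $\sum_az_a^e\le T/M'$, and $\sum_a\rho_{s,a}\le1$.

For large $T$, all rounds entering the estimates used in step 5 lie in epochs $e\ge n/2$.

**Pilot estimates.** Let $\mathcal E$ be the event that $|p_a^e-\mu_{s,a}|\le\zeta$ for all $a$, all $e\ge n/2-1$ and all $s\in E_e\cup E_{e+1}$. Drift and projection each contribute at most $\zeta/3$ to this error.

By (8), the noise in a pilot average has increments and total variance $O_\eta(1/M)$. Freedman's inequality gives $\mathbb P(\mathcal E^c)\le2Kne^{-c_\eta M}$. This is $o(\delta)$, because $M/\Lambda\to\infty$.

**Bias.** Fix a multiple $t$ of $\ell$ used in step 5, and an arm $a\in\mathcal A_+$. Write $y=y(t-\lceil RhT\rceil)$. The weights $k_{i,j}$ are known before the first round that they use, and $X_{s,j}$ has conditional mean $\mu_{s,j}$.

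For $j\in\{0,a\}$, apply (3) to $x\mapsto\mu_j(t/T-b_jx)$. Its seminorm is at most $Lb_j^\beta=y_jw/2$, so
$$\Bigl|\sum_ik_{i,j}\mu_{t-i,j}-\mu_{t,j}\Bigr|\le\frac{By_jw}2+\|k\|_1LT^{-(\beta\wedge1)}.$$
The last term is $o(w)$. Indeed, $LT^{-\beta}=(w/2)(hT)^{-\beta}$ and $1/T\lesssim w^2$. Since $y_0+y_a=1$, the bias of $\hat\mu_{t,a}-\hat\mu_{t,0}$ is at most $Bw/2+o(w)$.

**Variance.** For $s\in E_e$, put $\sigma_{s,j}^2=v(\mu_{s,j})+(\mu_{s,j}-p_j^e)^2$. On $\mathcal E$, this is at most $v(p_j^{e'})+\eta^q$ for both $e'=e-1$ and $e'=e$. Convexity of $y^{1-q}$ then gives
$$z_j(s)\ge\sigma_{s,j}^2\,y_j(s)^{1-q}.$$

Within the window, $y_j(s)=(1+o(1))y_j$. By the Cauchy–Schwarz inequality, $\sum_ik_{i,j}^2\le\|k\|_2^2/(Tb_j)$. The events $\{F_s=0\}$ and $\{F_s=a\}$ are disjoint. So, on $\mathcal E$, the total conditional variance of the contrast is at most
$$\sum_{j\in\{0,a\}}\sum_i\frac{k_{i,j}^2\,\sigma_{t-i,j}^2}{\rho_{t-i,j}}\le(1+o(1))\frac{\|k\|_2^2}{M'h}\sum_{j\in\{0,a\}}y_j^{\,q-1-1/\beta}.$$
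The last sum equals $y_0+y_a=1$. With $x=(1-B)w/(2(1+\eta))$, the definitions of $M'$ and $B$ bound this variance by
$$(1+o(1))\,\frac{x^2}{2(1+\eta)\Lambda}.$$

**Coverage.** The martingale increments are $O_\eta(1/(Mh))=O_\eta(w^2/\Lambda)$. Since $w\to0$, they are negligible in Freedman's bound. The probability that $\mathcal E$ holds and the noise exceeds $x$ in absolute value is thus at most $2e^{-(1+\eta/2)\Lambda}$.

There are $O(KJ\Lambda)$ pairs of a grid round and an arm, and $e^{-\Lambda}=\delta/(KJ)$. Hence, outside an event of probability $o(\delta)$, all contrasts used in step 5 have error at most
$$\frac w2\Bigl(B+\frac{1-B}{1+\eta}\Bigr)+o(w).\tag{9}$$

In step 5, $(t-t')/(P\ell)\le1/P\to0$. So the Lagrange coefficient of $t'$ is $1+o(1)$, and the other coefficients are $o(1)$. Interpolation reproduces the Taylor polynomial of the effect at $t'$. The Taylor remainder is zero at $t'$, is $O(w)$ at the other nodes, and is $o(w)$ at $t$.

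Thus (9) holds at every $t\ge t_0$. It is less than $w/2$ for large $T$, since $B<1$. Including the initial coin, the failure probability is at most $(1-\eta)\delta+o(\delta)\le\delta$.

**Regret.** The learner contributes at most $C_\beta\mathcal L$. Forced sampling in round $s$ has conditional expected regret $(M'/T)\Gamma_s$, where $\Gamma_s=\sum_az_a(s)\Delta_a(\mu_s)$.

On $\mathcal E$, in the epochs $e>n/2$, inequality (8) gives
$$\Gamma_s\le(1-\eta)^{1-q}(V_{c'}+\eta)+\eta K+2\zeta\eta^{1-q}K\le(1+O(\sqrt\eta))\,V_{T/M}.$$
The last step uses Lemma A.1(b) and $V_{T/M}\asymp K$.

In the epochs $e\le n/2-2$ we have $\Gamma_s\le\eta K$. In every round $\Gamma_s\le\eta^{1-q}K$, and $1/n\le\eta^q$. So the first half of the horizon and the event $\mathcal E^c$ together cost $O(\eta KM)$.

Finally, forced sampling takes place with probability $1-(1-\eta)\delta\le(1+\eta)(1-\delta)$. Summing over rounds proves the theorem. ∎

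## Appendix C. Proof of Proposition 5

The learner combines the accuracy levels of Auer (2002) with the confidence tuning of MOSS (Audibert and Bubeck, 2009). Its analysis counts unresolved rounds, in the spirit of the eluder dimension (Russo and Van Roy, 2013; Grant and Leslie, 2020).

For an integer $N$, call $B_j=((j-1)/N,j/N]$ the $j$th *block*. For a set $S$ of rounds, $\bar f(S)$ and $\bar Y(S)$ denote the averages of $f(s/T)$ and $Y_s$ over $s\in S$. A continuous $f$ takes the value $\bar f(S)$ somewhere in the convex hull of $S/T$. We use this fact repeatedly.

**Lemma C.1 (Interpolation).** *Let $LN^{-\beta}\le\varepsilon$ and $g\in\mathcal H$. Suppose $|g|\le s\varepsilon$ at $d+1$ points of $B_{j-s+1}\cup\dots\cup B_j$ that are pairwise at least $1/N$ apart. Then $|g|\le(2d+3)s^{2d+1}\varepsilon$ on $B_j$.*

*Proof.* On these blocks, $g$ is within $s^{d+1}\varepsilon$ of a Taylor polynomial of degree at most $d$. That polynomial is at most $2s^{d+1}\varepsilon$ in absolute value at the given points. Each Lagrange basis polynomial is at most $s^d$ in absolute value. ∎

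**The learner.** Put $\varepsilon_*=\mathcal L/(2T)\le1$ and $A=2^{d+4}+1$. For each level $\ell\ge0$, let $\varepsilon_\ell=2^{-\ell}$. Let $N_\ell$ be the least $N\in\{1,2,4,\dots\}$ with $LN^{-\beta}\le\varepsilon_\ell$, and let
$$m_\ell=\bigl\lceil\varepsilon_\ell^{-2}\bigl(1+(\log(\varepsilon_\ell/\varepsilon_*))_+\bigr)\bigr\rceil.$$

Each of the learner's rounds receives a label $(a,\ell)$. Within each of the $N_\ell$ blocks, the rounds labeled $(a,\ell)$ are grouped chronologically into *batches* of sizes $m_\ell,2m_\ell,3m_\ell,\dots$.

At a round $t$ with $t/T\in B_j$, the *usable* batches of label $(a,\ell)$ are:

- the completed batches in block $j$, each with weight $\omega=1$;
- the first batch of each block $i<j$, if it was completed, with weight $\omega=j-i+1$.

Let $\|g\|_t=\max|\bar g(S)|/\omega(S)$ over the usable batches, and set it to zero if there are none. Level $\ell$ is *resolved* for arm $a$ if
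$$g\in\mathcal H,\ \|g\|_t\le\varepsilon_\ell\quad\Longrightarrow\quad|g(t/T)|\le A\varepsilon_\ell.$$
In that case, let $\hat f$ minimize $\max|\bar f(S)-\bar Y(S)|/\omega(S)$ over the compact set $\{f\in\mathcal H:0\le f\le1\}$. Put $U_{t,a,\ell}=\hat f(t/T)+2A\varepsilon_\ell$.

Let $\ell_t(a)$ be the first unresolved level. It exists because $\mathcal H$ contains all constants. Put $U_t(a)=U_{t,a,\ell_t(a)-1}$, or $U_t(a)=1$ if $\ell_t(a)=0$. The learner plays a maximizer $a$ of $U_t$ and labels the round $(a,\ell_t(a))$.

**Lemma C.2 (Counting).** *Let $n_j$ be the number of rounds in block $j$ labeled $(a,\ell)$. On every path, $\sum_jn_j^2\lesssim m_\ell^2N_\ell$.*

*Proof.* Drop the index $\ell$. If block $j$ has $r_j$ nonempty batches, then $n_j\le mr_j^2$. So it suffices to show that $\sum_jr_j^4\lesssim N$.

Let $j_1<j_2<\cdots$ be the blocks whose first batch is completed. All other blocks have $r_j\le1$. Put $s_i=j_i-j_{i-2d}+1$ for $i>2d$, and $s_i=N$ otherwise. Then $\sum_is_i\le(4d+1)N$. It is therefore enough to prove $r_j\lesssim1+\log s$ for $j=j_i$ and $s=s_i$.

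For $2\le r\le r_j$, let $t_r$ be the first round of batch $r$, and put $u_r=t_r/T$. The level is unresolved at $t_r$. Hence some $g_r\in\mathcal H$ has $\|g_r\|_{t_r}\le\varepsilon$ and $|g_r(u_r)|>A\varepsilon$.

We claim that $|g_r|\le(2d+3)s^{2d+1}\varepsilon$ on $B_j$. If $i>2d$, apply Lemma C.1 using the first batches of blocks $j_{i-2d},j_{i-2d+2},\dots,j_i$. If $i\le2d$, the first batch of block $j$ gives $|g_r|\le\varepsilon+L\le(1+N^\beta)\varepsilon$, which suffices.

Choose a polynomial $P_r$ of degree at most $d$ with $|g_r-2\varepsilon P_r|\le\varepsilon$ on $B_j$. Then
$$\sup_{B_j}|P_r|\le G:=(d+2)s^{2d+1},\qquad|P_r(u_r)|>2^{d+3}.$$
For each $2\le r'<r$, we also have $|P_r|\le1$ somewhere in $[u_{r'},u_{r'+1})$. So whenever $|P_r(u_{r'})|>1$, the nonzero polynomial $P_r^2-1$ has a root in that interval. This happens for at most $2d$ values of $r'$.

Greedy coloring now splits the indices into $2d+1$ classes, within each of which $|P_r(u_{r'})|\le1$ whenever $r'<r$.

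Fix one class, and relabel its points and polynomials by $1,\dots,\nu$. Define the symmetric convex bodies
$$\mathcal K_l=\bigl\{P:\ \deg P\le d,\ \sup_{B_j}|P|\le G,\ |P(u_1)|,\dots,|P(u_l)|\le1\bigr\}.$$
We have $P_l\in\mathcal K_{l-1}$. The translates $\mathcal K_l+x2^{-d-2}P_l$, for $x\in[2^{d+2}]$, lie in $2\mathcal K_{l-1}$. They are disjoint, as evaluation at $u_l$ shows. The dimension is $d+1$, so $\operatorname{vol}\mathcal K_l\le\frac12\operatorname{vol}\mathcal K_{l-1}$.

Since $\mathcal K_\nu\supseteq\mathcal K_0/G$, we conclude that $\nu\le(d+1)\log_2G$. ∎

**Noise.** Fix $(a,\ell)$. Let $Z_{j,r}$ be the sum of $Y_s-\mu_{s,a}$ over the possibly incomplete batch $r$ of block $j$, divided by $rm_\ell$. Membership in a batch is decided before the reward is seen. The Azuma–Hoeffding inequality therefore gives $\mathbb P(|Z_{j,r}|>x)\le2e^{-2rm_\ell x^2}$. Put
$$\xi_{a,\ell,j}=\max\Bigl\{\sup_r|Z_{j,r}|,\ \max_{i<j}\frac{|Z_{i,1}|}{j-i+1}\Bigr\}.$$
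A union bound gives
$$\mathbb P(\xi_{a,\ell,j}>x)\le5e^{-2m_\ell x^2}\qquad\text{for }x\ge\varepsilon_\ell.\tag{10}$$

Write $\xi=\xi_{a,\ell,j}$ for the current block. The function $g=(\hat f-\mu_a)/2$ lies in $\mathcal H$ and has $\|g\|_t\le\xi$. At a resolved level, rescaling $g$ gives $|g(t/T)|\le A\max(\varepsilon_\ell,\xi)$. Hence
$$-2A(\xi-\varepsilon_\ell)_+\le U_{t,a,\ell}-\mu_{t,a}\le4A\max(\varepsilon_\ell,\xi).\tag{11}$$

**Regret.** Let $a_t^*$ be an optimal arm. The regret in one of the learner's rounds is at most
$$\bigl(\mu_{t,a_t^*}-U_t(a_t^*)\bigr)_++\bigl(U_t(A_t)-\mu_{t,A_t}\bigr).$$
By (10) and (11), the first term has expectation
$$\lesssim\sum_\ell\varepsilon_\ell\min\{1,(\varepsilon_*/\varepsilon_\ell)^2\}\lesssim\varepsilon_*.$$

Now consider the second term. Since $N_0=1$, Lemma C.2 shows that rounds of level $0$ contribute $\lesssim Km_0\lesssim K/\varepsilon_*$ in total.

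In a round of level $\ell+1$, the term is at most $4A(\varepsilon_*+W)$, where $W=(\max(\varepsilon_\ell,\xi)-\varepsilon_*)_+$. For a given arm, $W$ is constant on each level-$(\ell+1)$ block. By (10),
$$\mathbb EW^2\lesssim\varepsilon_\ell^2e^{-2\varepsilon_*^2/\varepsilon_\ell^2}.$$
The Cauchy–Schwarz inequality and Lemma C.2 bound the expected sum of the terms $W$ by a constant times
$$K\sum_\ell m_{\ell+1}N_{\ell+1}\,\varepsilon_\ell\,e^{-\varepsilon_*^2/\varepsilon_\ell^2}\lesssim\frac K{\varepsilon_*}\Bigl(1+\Bigl(\frac L{\varepsilon_*}\Bigr)^{1/\beta}\Bigr).$$
The last step holds because $x^{-1}(1+x^{-1/\beta})(1+(\log x)_+)e^{-1/x^2}$ has a bounded sum over $x=\varepsilon_\ell/\varepsilon_*$.

By the choice of $\varepsilon_*$, the right side is $\lesssim T\varepsilon_*$. The total regret is therefore $\lesssim T\varepsilon_*=\mathcal L/2$. ∎

## Appendix D. Proof of Theorem 6

**Upper bound.** Put $A'=2(2d+3)(2d+2)^{2d+1}$ and $\varepsilon=w/(4A')$, and let
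$$N=\max\{4d+4,\lceil(L/\varepsilon)^{1/\beta}\rceil\},\qquad m=\Bigl\lceil\frac{\log(2KN/\delta)}{2\varepsilon^2}\Bigr\rceil.$$
Then $KNm\lesssim\mathcal I$. If $\mathcal I\le c_\beta T$, we can reserve $m$ pulls of every arm in each of the $N$ blocks and give the other rounds to the learner. By Hoeffding's inequality, all reserved averages are within $\varepsilon$ of their means with probability at least $1-\delta$.

A round $t\ge t_0$ lies in a block $j\ge2d+2$. Choose a $[0,1]$-valued $\hat f_a\in\mathcal H$ minimizing the largest discrepancy from the reserved averages in blocks $j-1,j-3,\dots,j-2d-1$. On the above event, Lemma C.1 applied to $(\hat f_a-\mu_a)/2$ gives $|\hat f_a-\mu_a|\le w/4$ on $B_j$.

So intervals of width $w$ centered at $\hat f_a-\hat f_0$ are valid, and the regret is $\lesssim\mathcal L+\mathcal I$. If instead $\mathcal I>c_\beta T$, every valid procedure has regret at most $T\lesssim\mathcal I$.

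For the lower bounds, fix a smooth $\psi:\mathbb R\to[0,1]$ that equals $1$ on $[-1/2,1/2]$ and vanishes outside $(-1,1)$. Suppose $b\le1$ and $C_\beta\varepsilon b^{-\beta}\le L$. Then any signed sum of nonoverlapping translates of $\varepsilon\psi(\cdot/b)$ lies in $\mathcal H$.

**Inference lower bound.** Let $p_0=1$ and $p_a=1/2$ for $a\in\mathcal A_+$. Put $b=(C_\beta w/L)^{1/\beta}\in(0,\infty]$.

If $b<1/T$, add $\pm w\psi((\cdot-1)/b)$ to arm $1$. The two environments agree before round $T$, and their effects at $T$ differ by $2w$. No valid procedure exists in this case.

If $1/T\le b\le1$, choose test rounds in $[t_0,T]$ spaced $\lceil2bT\rceil$ apart. For each test round $t$ and each $a\in\mathcal A_+$, form a cell whose only probe is $w\psi((s-t)/(bT))$ on arm $a$. If $b>1$, use one cell for each $a\in\mathcal A_+$, with the constant probe $w$ tested at $T$. In both cases there are $n\gtrsim KJ$ cells.

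Suppose first that $n/\delta\ge10^4$. Apply Lemma A.3 with
$$\eta=\tfrac12,\qquad\chi=\tfrac14,\qquad\theta=1,\qquad\lambda=\tfrac12\log(n/\delta),\qquad u=\lambda/12.$$
Its bound is at most $4(\delta/n)^{1/2}+2(\delta/n)^{1/4}\le1/4$. On the other hand, $\mathbb P(\mathcal V,\Theta_i=0)\ge3/8$. Hence $\sum_\phi\mathbb EI_\phi\ge nu/8$.

Let $N_+$ count all pulls of arms in $\mathcal A_+$. Since $\sum_\phi I_\phi\le2w^2N_+$, we get $\mathbb EN_+\gtrsim\mathcal I$.

If instead $n/\delta<10^4$, then $\mathcal I\lesssim w^{-2}$. A valid procedure distinguishes $\mu_1\equiv1/2+w$ from $\mu_1\equiv1/2-w$ with both error probabilities at most $1/4$. Pinsker's inequality and the chain rule for relative entropy again give $\mathbb EN_+\gtrsim\mathcal I$.

Each of these pulls costs at least $1/4$, and $N_+\le T$. Thus $\mathscr R_T^\star\gtrsim\mathcal I$, and validity requires $\mathcal I\lesssim T$.

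**Reward-learning lower bound.** This is the standard construction, also used by Sahu and Wells. Let
$$\ell=\min\bigl\{T,\ \lceil(KT^{2\beta}/L^2)^{1/(2\beta+1)}\rceil\bigr\}\ge K,\qquad\varepsilon=c_\beta\sqrt{K/\ell}.$$
Start with all means equal to $1/2$, and take $\lfloor T/\ell\rfloor$ consecutive intervals of $\ell$ rounds. In each interval, raise an independent uniformly random arm by a centered translate of $\varepsilon\psi(\cdot/b)$, with $b=\ell/(2T)$. If $\ell=T$, raise it by the constant $\varepsilon$ instead. For small $c_\beta$, these environments lie in $\mathcal M_{\beta,L}$.

Fix one interval and the choices in all other intervals. Let $\mathbb P_\circ$ be the law with no arm raised in this interval, and let $N_a$ count the pulls of arm $a$ in it. The relative entropy from $\mathbb P_\circ$ to the law with arm $a$ raised is at most $4\varepsilon^2\mathbb E_\circ N_a$. By Pinsker's and Jensen's inequalities, the total variation distance averaged over $a$ is at most $\sqrt{2\varepsilon^2\ell/K}\le1/4$.

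So in each round the raised arm is played with probability at most $1/K+1/4\le3/4$. It leads by $\varepsilon$ in at least $\ell/3$ rounds of the interval. The average regret is therefore $\gtrsim T\varepsilon\asymp\mathcal L$. ∎
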